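\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{globalass}[theorem]{Global Assumption}
\newcommand{\paradot}[1]{\medskip\noindent{\bf\boldmath #1.}}
\newcommand{\eoe}{\hfill$\diamondsuit$\medskip}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lu}{L^{\cup}_\eps}
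\newcommand{\Ld}{L^{\rm dis}_\eps}
\newcommand{\Lm}{L^{\rm mix}_\eps}

\begin{document}

\title{\bf How Many Convex Sets Replace a Gaussian Posterior?\\
A Jump near Prediction Horizon $n\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hypothesis that replaces the posterior should predict almost as well as the
posterior does. Predictive hypothesis identification (PHI) makes this precise,
but leaves open how complicated such a hypothesis has to be. We study this
question for hypotheses built from convex sets. Take the Gaussian location model
with flat prior in large dimension $d$, with $n$ past and $m\ge2n$ future
observations, and fix a tolerance in total variation. Up to factors
polylogarithmic in $\tau=m/n$, the least number of convex sets whose union
predicts within the tolerance is $\sqrt\tau$ for $\tau\ll\sqrt d/\ln d$, it is
$\tau$ for $\sqrt d\ln d\ll\tau\le d$, and it is $\sqrt{d\tau}$ for $\tau\ge d$.
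Near $m=n\sqrt d$ it therefore jumps from about $d^{1/4}$ to about $d^{1/2}$.
Below the jump, unions are as economical as freely weighted mixtures. Above it,
they are no better than disjoint unions. The same bounds hold in every regular
i.i.d.\ model as $n\to\infty$ with $d$ and $\tau$ fixed. The lower bounds rest on
a dimension-free inequality for the variance of the log-density of a convex body
blurred by Gaussian noise.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose $n$ observations $D$ have been drawn from $p(\cdot|\theta)$, where
$\theta\in\Rd$ is unknown, and $m$ further observations $\vx$ are to be
predicted. A Bayesian would use the predictive distribution $p(\vx|D)$. What gets
reported, however, is often just a statement ``$\theta\in\Theta$''. Its recipient
conditions the prior on this statement and predicts with the composite likelihood
$p(\vx|\Theta)$. Hutter \cite{Hut08} proposed to judge $\Theta$ by the distance
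between these two predictions, and to pick the best $\Theta$ in a given class. He
called this {\em predictive hypothesis identification} (PHI) and analyzed two
limits. As $m\to\infty$, PHI leads to variants of MAP and ML estimation. As
$n\to\infty$, it leads to moment fitting.

\paradot{The question}
The best member of a class may still be a poor substitute for the posterior. How
rich must the class be for some member to predict $m$ observations nearly as well
as Bayes? The summaries considered in \cite{Hut08} include points, finite sets,
intervals, boxes and ellipsoids, all of which consist of convex pieces. We
therefore count pieces, and allow each piece to be an arbitrary convex body (a
compact convex set with non-empty interior).

\begin{definition}[Predictive loss and complexity]\label{def}
The loss of a hypothesis $H$ at horizon $m$ is
\[
  \Loss^m(H,D):=\tfrac12\int\big|p(\vx|H)-p(\vx|D)\big|\dd\vx\;\in\;[0,1].
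\]
For $0<\eps<1$, let $\Lu$ be the least $L$ such that some union
$\Theta=K_1\cup\dots\cup K_L$ of convex bodies has loss at most $\eps$. Define
$\Ld$ in the same way, but require the $K_i$ to have disjoint interiors. Define
$\Lm$ using mixtures $p(\vx|H)=\sum_iw_i\,p(\vx|K_i)$ with arbitrary probability
weights $w_i$.
\end{definition}

This loss is half the absolute loss of \cite{Hut08}. A union is a statement about
$\theta$, so the prior dictates the weights of its pieces. Mixtures and disjoint
unions serve as benchmarks.

\paradot{The main result}
Let $\tau=m/n\ge2$. In the Gaussian location model with flat prior, for fixed
$\eps$ and all large $d$, the three numbers are as follows, up to powers of
$\ln\tau$ (Theorem~\ref{main}).
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
 & \tau\ll\sqrt d/\ln d & \sqrt d\ln d\ll\tau\le d & \tau\ge d\\\hline
 \text{mixtures}        & \sqrt\tau & \sqrt\tau & \sqrt d\\
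 \text{unions}          & \sqrt\tau & \tau      & \sqrt{d\tau}\\
 \text{disjoint unions} & \tau      & \tau      & \sqrt{d\tau}
\end{array}
\]
The middle row is discontinuous. About $d^{1/4}$ convex sets suffice for almost
$n\sqrt d$ predictions, and no substantially longer horizon can be reached with
fewer than about $d^{1/2}$ sets. The table also holds for regular i.i.d.\ models
in the limit $n\to\infty$ with $d$ and $\tau$ fixed (Theorem~\ref{regular}).

\paradot{The main idea}
The log-density of the Bayesian prediction of the future sample mean fluctuates by
order $\sqrt d$. We show that a convex piece whose prediction overlaps with that of
Bayes has fluctuations only of order $\sqrt{d/\tau}+1$, up to logarithms. It can
therefore serve only one thin spherical shell, and $\sqrt{\min\{\tau,d\}}$ shells
have to be served.

In a union, the pieces serving the outer shells must also be much smaller than
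balls of the same radius, or they would take all the weight. A convex body can lose
volume in two ways. One can cut off many small caps, which goes unnoticed by
$m\ll n\sqrt d/\ln d$ observations. Or one can flatten it, and then $\sqrt\tau$
parallel pieces are needed per shell. We prove that for $m\gg n\sqrt d\ln d$
nothing is substantially better than flattening.

\paradot{Related work}
Predictive inference is surveyed in \cite{Gei93}. Polson and Zantedeschi
\cite{PZ26} compare plug-in and Bayesian predictions of Bernoulli data over a
growing horizon. The nearest quantitative theory concerns point masses: Ma, Wu and
Yang \cite{MWY24} bound the number of atoms needed to approximate a Gaussian
location mixture. In our setting exponentially many points are needed
(Section~\ref{prelim}). We know of no earlier bounds on the number of convex
pieces.

Our tools come from convex geometry. Klartag's central limit theorem \cite{Kla07}
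makes most low-dimensional marginals of a convex body nearly Gaussian. Here we keep
all coordinates and add noise instead. Bobkov and Madiman \cite{BM11} showed that
the log-density of a log-concave vector is concentrated. Its variance is at most
$d$, by results of Nguyen and Wang \cite{FMW16}. This cannot separate a convex
hypothesis from a Gaussian, for which the variance is $d/2$. Theorem~\ref{varent}
replaces $d$ by an effective dimension. A related variance, for a density built
from the distance to a convex body, is used in \cite{LMN20}. Our proof combines
the Neumann problem method of \cite{Kla09} with the Poincar\'e inequality for the
posterior in a Gaussian channel, as used in \cite{KP21}. The random cuts in
Section~\ref{upper} are Nazarov's construction \cite{Naz03} (see also
\cite{DNS23}). We analyze them by a second moment argument in the spirit of soft
covering \cite{Wyn75}.

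\paradot{Contents}
Section~\ref{prelim} reduces the loss to a problem about blurred sets, and
Section~\ref{result} states the main theorem.Section~\ref{exact} proves two inequalities for a single convex body.
Sections~\ref{lower} and~\ref{upper} prove the lower and upper bounds.
Section~\ref{large} treats regular models, and Section~\ref{disc} lists what
remains open.

\section{Preliminaries}\label{prelim}

\paradot{Setup}
Until Section~\ref{large}, the observations are i.i.d.\ $\mathcal N(\theta,I_d)$
and the prior is flat. The posterior is $\mathcal N(\bar x,I_d/n)$, where $\bar x$
is the mean of $D$. The prior conditioned on $\Theta$ is the uniform distribution
$U_\Theta$. We write $|\Theta|$ for volume, $B(r)$ for the centered ball of radius
$r$, $Z$ for a standard Gaussian vector, and $\gamma_u$ for the density of
$\sqrt uZ$. Densities and their measures share a symbol. We abbreviate
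\[
  \tau:=m/n,\qquad s:=1/\tau,\qquad\sigma:=\sqrt s,\qquad
  R:=\sqrt{\min\{\tau,d\}}.
\]

\begin{globalass}
We fix $\eps\in(0,1)$ and assume $\tau\ge2$ and $d\ge d_0(\eps)$. The positive
constants $c,C$ depend at most on $\eps$ and may change from line to line.
\end{globalass}

\paradot{Sufficient statistic}
The mean of $\vx$ is sufficient, so the loss can be computed from its law. Apply
the map $y\mapsto\sqrt n(y-\bar x)$ to this mean and to the parameter, and put
\[
  q_u:=\gamma_{1+u},\qquad p^\Theta_u:=U_\Theta*\gamma_u .
\]
Bayes now predicts with $q:=q_s$, a set with $p=p_s^\Theta$, and a mixture with
$p=\sum_iw_ip_s^{K_i}$. The loss is $\TV(p,q)=1-\int\min\{p,q\}$. Hence the numbers
in Definition~\ref{def} depend only on $d,\tau,\eps$. They are non-decreasing in
$\tau$, since convolution contracts total variation.

For unions as well as mixtures we have $p\le\sum_ip_s^{K_i}$, and so
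\begin{equation}\label{sub}
  \min\{p,q\}\;\le\;\sum_{i=1}^Lo_i,\qquad o_i:=\min\{p_s^{K_i},q\}.
\end{equation}
We call $o_i$ the {\em overlap} of $K_i$. Also, for any coupling of $X\sim\mu$ and
$X'\sim\mu'$,
\begin{equation}\label{couple}
  \TV(\mu*\gamma_s,\;\mu'*\gamma_s)\;\le\;\E\min\{1,|X-X'|/\sigma\}.
\end{equation}

\paradot{Gaussian facts}
We use that $\Prob[|Z|>2\sqrt d]\le e^{-d/2}$, and that the density of
$\chi^2_k/2$ is at most $C/\sqrt k$ for $k\ge2$. We also use two boundary
estimates. Both apply to $q$, whose variance is at least one.
\begin{itemize}
\item A convex body $K$ has Gaussian surface area at most $4d^{1/4}$ \cite{Bal93}.
Integrating over parallel bodies gives
\begin{equation}\label{ball}
  q\{y:0<\operatorname{dist}(y,K)\le r\}\;\le\;4d^{1/4}r.
\end{equation}
\item Let $P(r)=\{y:\langle y,e_j\rangle\le b_j+r,\ j=1,\dots,k\}$ with unit
vectors $e_j$. Nazarov's inequality \cite{Naz03,CCK17} states that for $r\ge0$
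\begin{equation}\label{naz}
  q(P(r))\;\le\;q(P(0))+r(\sqrt{2\ln k}+2).
\end{equation}
\end{itemize}

\paradot{Example}
A point $z$ predicts with $p=\gamma_s(\cdot-z)$. Its overlap has mass at most
\[
  \int\sqrt{pq}\;\le\;\Big(\frac{2\sqrt{1+\tau}}{2+\tau}\Big)^{d/2}
  \;\le\;(3/4)^{d/4}.
\]
By the argument for \eqref{sub}, a mixture of points with loss at most $\eps$ needs
at least $(1-\eps)(4/3)^{d/4}$ components. \eoe

\section{Complexity of Predictive Hypotheses}\label{result}

\begin{theorem}[Number of convex pieces]\label{main}
For every $\eps\in(0,1)$ there are $c,C,d_0>0$ such that the following holds in the
Gaussian location model with flat prior, for all $d\ge d_0$ and $\tau\ge2$, with
$R=\sqrt{\min\{\tau,d\}}$.
\begin{align*}
 \text{\rm(i)}&& cR/\ln^2R\;&\le\;\Lm\;\le\;CR,\\
 \text{\rm(ii)}&& cR\sqrt\tau/\ln^6\tau\;&\le\;\Ld\;\le\;CR\sqrt\tau,\\
 \text{\rm(iii)}&& cR/\ln^2R\;&\le\;\Lu\;\le\;CR
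     &&\text{if }\ \tau\le c\sqrt d/\ln d,\\
 \text{\rm(iv)}&& cR\sqrt\tau/\ln^6\tau\;&\le\;\Lu\;\le\;CR\sqrt\tau
     &&\text{if }\ \tau\ge C\sqrt d\ln d.
\end{align*}
\end{theorem}

The tolerance may be arbitrarily close to $0$ or to $1$. So with too few pieces the
prediction is almost singular to that of Bayes, and with enough pieces it is almost
identical. Monotonicity in $\tau$ lets us read (iii) and (iv) in the other
direction.

\begin{corollary}[Horizon of a union]
In the same model, fix $\eps\in(0,1)$ and $\beta>0$. As $d\to\infty$, the supremum
of all $\tau$ for which a union of at most $d^\beta$ convex bodies has loss at most
$\eps$ is $d^{\alpha+o(1)}$, where
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 \beta&(0,\frac14]&[\frac14,\frac12]&[\frac12,1]&[1,\infty)\\\hline
 \alpha&2\beta&\frac12&\beta&2\beta-1
\end{array}
\]
\end{corollary}

\paradot{Other losses}
We have $1-\TV\le\int\sqrt{pq}\le\sqrt{1-\TV^2}$. Theorem~\ref{main} therefore also
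holds for the Hellinger loss $1-\int\sqrt{pq}$. The long-horizon results of
\cite{Hut08} use a second loss, the posterior mean of the Hellinger loss of
$p(\vx|\Theta)$ against $p(\vx|\theta)$. Since
$\sqrt{\gamma_{1/m}}*\gamma_{1/n}\propto\sqrt{\gamma_{1/m+1/(2n)}}$, this is an
increasing affine function of the first Hellinger loss with $n$ replaced by $2n$.
After that rescaling it is covered too, for $m\ge4n$.

\section{Exact Properties of a Convex Hypothesis}\label{exact}

The results of this section hold in every dimension, and their constants are
absolute.

\paradot{Effective dimension}
Let $X$ be uniform on a convex body $K$, and let $Y=X+\sqrt uZ$ with independent
$Z$ and $u>0$. Define
\[
  G_u:=-\ln p^K_u,\qquad h(u):=\E\,G_u(Y),\qquad N(u):=u\,\E|\nabla G_u(Y)|^2 .
\]
Thus $h$ is the entropy of $Y$, and $N/u$ is its Fisher information. Given $Y=y$,
the law of $X$ is $\mathcal N(y,uI)$ conditioned on $K$. By \cite{BL76} it
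satisfies the Poincar\'e inequality
\begin{equation}\label{poinc}
  \Var(a(X)|Y)\;\le\;u\,\E\big[|\nabla a(X)|^2\,\big|\,Y\big]
  \qquad\text{for smooth }a.
\end{equation}
Differentiating under the integral gives
\begin{equation}\label{tweedie}
  u\nabla G_u(Y)=Y-\E[X|Y],\qquad u\nabla^2G_u(Y)=I-\Cov(X|Y)/u .
\end{equation}
So $0\preceq u\nabla^2G_u\preceq I$, and integration by parts yields
\begin{equation}\label{Nform}
  N(u)=u\,\E\Delta G_u(Y)=d-\E\tr\Cov(X|Y)/u .
\end{equation}
The standard heat flow identities \cite{Vil00} read $h'=N/(2u)$ and
$(N/u)'=-\E\tr(\nabla^2G_u)^2$. Hence
$N'=\E\tr[\nabla^2G_u-u(\nabla^2G_u)^2]\ge0$. It follows that
\begin{equation}\label{flow}
  N(2u)\le2N(u),\qquad
  \frac{N(u)}2\ln\frac{u'}u\;\le\;h(u')-h(u)\;\le\;\frac{N(u')}2\ln\frac{u'}u
  \quad(u\le u').
\end{equation}

\begin{theorem}[Information content of a blurred body]\label{varent}
For every convex body $K\subset\Rd$ and every $u>0$,
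\[
  \Var G_u(Y)\;\le\;2N(u).
\]
Moreover, $\Prob\big[|G_u(Y)-h(u)|>Ct\sqrt{N(u)+1}\,\big]\le e^{-t}$ for all
$t\ge1$.
\end{theorem}

\begin{proof}
We drop $u$ from $G,h,N$. Assume first that $\partial K$ is smooth. Let
$g(x):=\E\,G(x+\sqrt uZ)$. The Gaussian Poincar\'e inequality gives
$\E\Var(G(Y)|X)\le N$. It remains to show that $V:=\Var g(X)\le N$.

Let $f$ solve $-\Delta f=g-\E g(X)$ in $K$, with zero normal derivative on
$\partial K$. It is smooth up to the boundary. Reilly's formula \cite{Rei77} says
that $\int_K(\Delta f)^2$ equals $\int_K\|\nabla^2f\|_{\rm HS}^2$ plus the boundary
integral of the second fundamental form at $\nabla f$. That integral is
non-negative by convexity. Thus
\[
  \E\Delta f(X)=0,\qquad \E\|\nabla^2f(X)\|^2_{\rm HS}\le V .
\]
Integrate by parts, then use \eqref{tweedie} and $\E[Z\cdot\nabla f(X)]=0$:
\[
  V=\E[\nabla g(X)\cdot\nabla f(X)]=\E[\nabla G(Y)\cdot\nabla f(X)]
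   =\frac1u\sum_i\E\Cov(X_i,\partial_if(X)|Y).
\]
By \eqref{poinc}, the symmetric bilinear form
\[
  Q(a,b):=\E[\nabla a(X)\cdot\nabla b(X)]-\tfrac1u\,\E\Cov(a(X),b(X)|Y)
\]
is positive semidefinite. From \eqref{Nform} and the displays above,
\[
  \sum_iQ(x_i,x_i)=N,\qquad\sum_iQ(x_i,\partial_if)=-V,\qquad
  \sum_iQ(\partial_if,\partial_if)\le V .
\]
Cauchy--Schwarz gives $V^2\le NV$, so $V\le N$.

For general $K$, take smooth convex bodies converging to $K$. The blurred densities
and their gradients converge pointwise. Uniformly along the sequence, the densities
have Gaussian decay, while $|G|$ and $|\nabla G|^2$ grow at most quadratically. So
both sides of the inequality converge.

For the tail bound, let $\mathcal E$ be an independent standard exponential
variable. The pair $(Y,G(Y)+\mathcal E)$ has density $e^{-t}1\{t\ge G(y)\}$, which
is log-concave because $G$ is convex. Hence $G(Y)+\mathcal E$ is log-concave, with
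mean $h+1$ and variance at most $2N+1$. For $t\ge1$, a real log-concave variable is
more than $Ct$ standard deviations from its mean with probability at most
$e^{-t}/2$ \cite{LV07}. Apply this to $G(Y)+\mathcal E$ and to $\mathcal E$.
\end{proof}

\paradot{Example}
Let $k$ sides of a box tend to zero and the others to infinity. Then $N(u)\to k$
and $\Var G_u(Y)\to k/2$. So $N$ counts the directions in which the noise matters,
and the constant in Theorem~\ref{varent} is optimal within a factor of four. \eoe

Call $K$ {\em thin} if it lies in a slab $\{x:|\langle x,e\rangle-b|\le\sigma\}$
with $|e|=1$, and {\em thick} otherwise. Blurring can raise the entropy of a thin
body by any amount. For a thick body, $N$ limits the increase.

\begin{lemma}[Entropy of a thick body]\label{thick}
If $K$ is thick, then $h(s)\le\ln|K|+3+\frac52N(s)\ln d$.
\end{lemma}

\begin{proof}
By John's theorem, $K$ contains an ellipsoid whose $d$-fold dilate contains $K$.
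Since $K$ is thick, it contains a ball of radius $\sigma/d$, say centered at $0$.
Its gauge then satisfies $\|y\|_K\le d|y|/\sigma$. The function
$\exp(-2d(\|y\|_K-1)_+)$ has integral
\[
  |K|\Big(1+d\int_1^\infty t^{d-1}e^{-2d(t-1)}\dd t\Big)\le2|K| .
\]
Entropy is at most cross-entropy, and $\|X\|_K\le1$. Therefore
\[
  h(u)\le\ln(2|K|)+2d\,\E\|\sqrt uZ\|_K\le\ln(2|K|)+2\sqrt{d^5u/s}.
\]
Take $u=s/d^5$ and apply \eqref{flow} with $u'=s$.
\end{proof}

\section{Lower Bounds for PHI}\label{lower}

Let $T_u:=-\ln q_u$ and $T:=T_s$. Sets on which $T$ lies in an interval are
spherical shells. Under $q$, the variable $T$ is a constant plus $\chi^2_d/2$.

\begin{proposition}[One piece serves one shell]\label{shell}
Let $K$ be a convex body with overlap $o=\min\{p^K_s,q\}$, and let $\ell\ge1$. With
absolute constants $C_0$ and $C$:
\begin{itemize}
\item[\rm(a)] If $o(\Rd)\ge e^{-\ell}$, then $N(s)\le C(sd+\ell^2)$.
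\item[\rm(b)] The shell $S:=\{|T-h(s)|\le C_0\ell(\sqrt{sd}+\ell)\}$ satisfies
\[
  o(\Rd\setminus S)\le e^{-\ell},\qquad q(S)\le C\ell^2/R .
\]
The last bound also holds for $q$ conditioned on any value of one coordinate
$\langle y,e\rangle$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We compare the noise levels $s$ and $2s$. Let $W\sim q$ and $W'=W+\sigma Z$.
Corresponding coordinates have correlation $\varrho$, where
$\varrho^2=(1+s)/(1+2s)$. Passing to the sum and difference of the standardized
vectors, we can write
\[
  T_{2s}(W')-T(W)=-d\ln\varrho+\sqrt{1-\varrho^2}\,\langle Z_1,Z_2\rangle
\]
with independent standard Gaussian $Z_1,Z_2$. Therefore
\begin{equation}\label{expmom}
  \E\exp(T_{2s}(W')-T(W))=\varrho^{-2d}\le e^{sd}.
\end{equation}

Let $M$ be the measure with density $o(y)\gamma_s(y'-y)$. It has mass at least
$e^{-\ell}$ and is bounded above by the law of $(W,W')$. Its marginals are bounded
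above by $\min\{p^K_s,q_s\}$ and $\min\{p^K_{2s},q_{2s}\}$. Put $t=\ell+3$ and
$N=N(s)$, and consider the five inequalities
\begin{gather*}
 |G_s(y)-T(y)|\le t,\qquad |G_{2s}(y')-T_{2s}(y')|\le t,\\
 |G_s(y)-h(s)|\le Ct\sqrt{N+1},\qquad |G_{2s}(y')-h(2s)|\le Ct\sqrt{N+1},\\
 T_{2s}(y')-T(y)\le sd+t .
\end{gather*}
For any two probability densities, the integral of their minimum over the set where
their log-ratio exceeds $t$ in absolute value is at most $2e^{-t}$. So each of the
first two inequalities fails on $M$-mass at most $2e^{-t}$. Each of the other three
fails on mass at most $e^{-t}$, by Theorem~\ref{varent} with \eqref{flow}, and by
\eqref{expmom}. Since $7e^{-t}<e^{-\ell}$, some pair $(y,y')$ satisfies all five.
With \eqref{flow} we obtain
\[
  \tfrac{\ln2}2N\;\le\;h(2s)-h(s)\;\le\;sd+3t+Ct\sqrt{N+1},
\]
which implies (a).

(b) The bound on $o$ is trivial if $o(\Rd)<e^{-\ell}$. Otherwise it follows from
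(a) and the first and third inequalities above, which fail on $o$-mass at most
$3e^{-t}$. The density of $T$ under $q$ is at most $C/\sqrt d$, also given one
coordinate. Hence $q(S)\le C\ell(\sigma+\ell/\sqrt d)\le C\ell^2/R$.
\end{proof}

For the rest of this section, fix a hypothesis with $L$ pieces and loss at most
$\eps$. Put $\eta:=1-\eps$, so that $\int\min\{p,q\}\ge\eta$. Let $S_i$ be the shell
of $K_i$.

\paradot{Proof of the lower bounds in (i) and (iii)}
We may assume $L\le R$. Take $\ell=\ln(20R/\eta)\le C\ln R$. Then \eqref{sub} and
Proposition~\ref{shell}(b) give $\eta\le\eta/20+CL\ell^2/R$. \qed

\paradot{Proof of the lower bound in (iv)}
Since $R\sqrt\tau\le\tau$, we may assume $L\le\tau$. Take
$\ell=\ln(20\tau/\eta)\le C\ln\tau$, so that $Le^{-\ell}\le\eta/20$.

{\em Much of the overlap lies far out.} Let $v=\ln|\Theta|$, so that $p\le e^{-v}$
everywhere. For a constant $\delta>0$ define
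\[
  O:=\{T>v+\delta\sqrt d\}.
\]
Where $T<v-\delta\sqrt d$ we have $p\le e^{-\delta\sqrt d}q$, so this region has
$p$-mass at most $e^{-\delta\sqrt d}$. The region $|T-v|\le\delta\sqrt d$ has
$q$-mass at most $C\delta$. Fix $\delta$ small in terms of $\eta$, and then $d_0$
large. We get
\begin{equation}\label{outer}
  \int_O\min\{p,q\}\;\ge\;\eta/2 .
\end{equation}

{\em Thick pieces do not reach it.} Let $K_i$ be thick with
$o_i(\Rd)\ge e^{-\ell}$. Since $\ln|K_i|\le v$, Lemma~\ref{thick} and
Proposition~\ref{shell} show that
\[
  T\;\le\;v+C_1(sd+\ell^2)\ln d\qquad\text{on }S_i,
\]
with an absolute constant $C_1$. The assumption $\tau\ge C\sqrt d\ln d$, with $C$
large, ensures $C_1sd\ln d\le\delta\sqrt d/2$. Suppose for now that also
\begin{equation}\label{moderate}
  C_1\ell^2\ln d\;\le\;\delta\sqrt d/2 .
\end{equation}
Then $S_i$ misses $O$. So every thick piece has $o_i(O)\le e^{-\ell}$.

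{\em Thin pieces cover little of it.} If $K_i$ is thin, then $p^{K_i}_s$ puts all
but $e^{-\ell}$ of its mass in a slab of half-width $\sigma(1+\sqrt{2\ell})$. This
slab has $q$-mass at most $C\sigma\sqrt\ell$. Conditioning on the coordinate normal
to the slab, Proposition~\ref{shell}(b) gives
$o_i(\Rd)\le2e^{-\ell}+C\ell^{5/2}\sigma/R$. Now \eqref{sub} and \eqref{outer} yield
\[
  \eta/2\;\le\;\eta/10+CL\ell^{5/2}\sigma/R ,
\]
that is, $L\ge cR\sqrt\tau/\ell^{5/2}$.

{\em Extremely long horizons.} If \eqref{moderate} fails, then
$d^{5/4}\le C\ell^6$, and a cruder argument suffices. By the definition of $O$ we
have $q(O\cap\Theta)\le e^{-\delta\sqrt d}$. The points farther than
$2\sigma\sqrt d$ from $\Theta$ have $p$-mass at most $e^{-d/2}$. The other points
outside $\Theta$ have $q$-mass at most $8L\sigma d^{3/4}$, by \eqref{ball}. So
\eqref{outer} forces
\[
  L\;\ge\;c\sqrt\tau/d^{3/4}\;=\;c\sqrt{d\tau}/d^{5/4}\;\ge\;cR\sqrt\tau/\ell^6 .
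\]
This completes the proof. \qed

\paradot{Proof of the lower bound in (ii)}
For $\tau\ge d$ it follows from (iv). Let $\tau\le d$, assume $L\le\tau$, and take
$\ell$ as in the previous proof. Separate each pair of pieces by a hyperplane. This
gives polyhedra $P_i(0)\supseteq K_i$ with disjoint interiors, each defined by
$L-1$ half-spaces with unit normals $e_{ij}$. Let $P_i(r)$ be the enlargements in
\eqref{naz}. The mass of $p_s^{K_i}$ outside $P_i(2\sigma\sqrt\ell)$ is at most
$Le^{-2\ell}\le e^{-\ell}$.

Write $W\sim q$ as $\rho\omega$, with radius $\rho$ and direction $\omega$. Let
$W'=\rho'\omega$ for an independent copy $\rho'$ of $\rho$. Then $W'\sim q$ is
independent of $\rho$. By Gaussian and spherical concentration, outside an event of
probability $e^{-\ell}$,
\[
  |\rho-\rho'|\le C\sqrt\ell\qquad\text{and}\qquad
  \max_j|\langle\omega,e_{ij}\rangle|\le C\sqrt{\ell/d}\le C\sigma\sqrt\ell .
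\]
In that case $W\in P_i(2\sigma\sqrt\ell)$ implies $W'\in P_i(C\sigma\ell)$. The
event $W\in S_i$ depends only on $\rho$. Hence
\[
  o_i(\Rd)\;\le\;3e^{-\ell}+q(S_i)\,q(P_i(C\sigma\ell)).
\]
Sum over $i$, using \eqref{naz}, $\sum_iq(P_i(0))\le1$ and $R=1/\sigma$:
\[
  \eta\;\le\;3\eta/20+C\ell^2\sigma\big(1+L\sigma\ell^{3/2}\big).
\]
Thus either $L\ge c\tau/\ell^{7/2}$, or $\tau\le C\ell^4$, in which case
$L\ge1\ge c\tau/\ell^4$. \qed

\section{Upper Bounds for PHI}\label{upper}

Put $\kappa=\eps/10$, and fix $A\ge2$ with $2/(A-1)^2\le\kappa$. In this section
$o(1)$ refers to $d\to\infty$, uniformly in all parameters except $\eps$.

\paradot{Balls: proof of the upper bound in (i)}
A standard Gaussian vector has the law of $\rho V$, where $V$ is uniform on $B(1)$
and $\rho^2\sim\chi^2_{d+2}$ is independent of $V$. Since
$\E(\rho-\sqrt{d+2})^2\le2$, we have $\Prob[|\rho-\sqrt d|>A]\le\kappa$. Round
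$\rho$ to a grid of mesh $\kappa/R$ in $[\sqrt d-A,\sqrt d+A]$. For radii $r<r'$ in
this interval,
\[
  \TV\big(p_s^{B(r)},p_s^{B(r')}\big)\le\min\{(r'-r)/\sigma,\;1-(r/r')^d\}
  \le2R(r'-r).
\]
The resulting mixture of $J\le CR$ balls has loss at most $3\kappa$. Drop the balls
of weight below $\kappa/J$ and renormalize. We obtain radii $r_1<r_2<\dots$, at
least $\kappa/R$ apart, and weights $w_j\ge1/d$, such that
\begin{equation}\label{mix}
  \TV\Big(\sum_jw_j\,p_s^{B(r_j)},\;q\Big)\le4\kappa .
\end{equation}
This proves the bound. \qed

\paradot{Discs: proof of the upper bounds in (ii) and (iv)}
Use \eqref{mix} in the last $d-1$ coordinates. Round the first coordinate to a grid
$(t_k)$ of mesh $\kappa\sigma$ in $[-A,A]$, and let $w'_k$ be the resulting weights.
By \eqref{couple} this costs at most $2\kappa$. Choose pairwise disjoint closed
intervals $I_{jk}$ within distance $\kappa\sigma$ of $t_k$, with lengths such that
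the volumes of the discs $I_{jk}\times B^{d-1}(r_j)$ are proportional to $w_jw'_k$.
This is possible if the proportionality constant is small. The uniform distribution
on the union gives these $O(R\sqrt\tau)$ disjoint discs the weights $w_jw'_k$. By
\eqref{couple}, the loss is at most $7\kappa$. \qed

\paradot{Cut balls}
To prove (iii) we keep a single piece per radius. We adjust its weight by cutting
away most of the ball, in such a way that its prediction hardly changes.

\begin{lemma}[Invisible cuts]\label{cuts}
Let $\tau\le c\sqrt d/\ln d$ with $c$ small in terms of $A$. Let $|r-\sqrt d|\le A$
and $e^{-5A\sqrt d}|B(r)|\le v\le|B(r)|$. Then there is a convex body
$K\subseteq B(r)$ with
\[
  |K|=(1+o(1))v,\qquad\TV\big(p^K_s,p_s^{B(r)}\big)=o(1),\qquad
  \int(r-|x|)\,U_K(\mathrm dx)\le C/\sqrt d .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Put
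$\Lambda_*=6A\sqrt d$ and $b=\sqrt{d/(4\Lambda_*)}\ge1$. For
$\Lambda\in[0,\Lambda_*]$, draw a Poisson process of vectors $g$ with intensity
$\Lambda\gamma_1/\bar\Phi(b)$, and let
\[
  K:=\{x\in B(r):\langle x,g\rangle\le br\ \text{for all drawn }g\}.
\]
A point $x\in B(r)$ lies in $K$ with probability $e^{-\lambda(|x|)}$, where
$\lambda(\rho)=\Lambda\bar\Phi(br/\rho)/\bar\Phi(b)$.

{\em The average body.} For $\rho\le r$ put $z=br/\rho\ge b$. The function
$z\varphi(z)$ decreases for $z\ge1$, and $b\varphi(b)\le(b^2+1)\bar\Phi(b)$. Hence
\[
  \rho\lambda'(\rho)=\Lambda z\varphi(z)/\bar\Phi(b)\le\Lambda(b^2+1)\le d/2 ,
\]
so $\rho^{d/2}e^{-\lambda(\rho)}$ is non-decreasing on $(0,r]$. It follows that
$\E|K|\le2e^{-\Lambda}|B(r)|$. By continuity we can choose $\Lambda$ with
$\E|K|=v$.

Let $\nu$ be the probability density $e^{-\lambda(|x|)}/v$ on $B(r)$. By the same
monotonicity, $|x|/r$ is stochastically larger under $\nu$ than a variable with
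density $\frac d2t^{d/2-1}$ on $[0,1]$. Thus
\begin{equation}\label{radial}
  \int(r-|x|)\,\nu(\mathrm dx)\le2r/d\le4/\sqrt d .
\end{equation}
The same bound holds for $U_{B(r)}$. Coupling along rays in \eqref{couple} gives
\[
  \TV(\nu*\gamma_s,\;p_s^{B(r)})\le8\sqrt{\tau/d}=o(1).
\]

{\em Distant points survive almost independently.} Let
$F(x)=1_K(x)e^{\lambda(|x|)}$. Then $\E F(x)=1$ and $F\nu=1_K/v$. Moreover,
$\ln\E[F(x)F(x')]$ is the expected number of vectors $g$ that cut off both $x$ and
$x'$. Such a vector has $\langle x+x',g\rangle>2br$. So for $x,x'\in B(r)$,
\[
  \ln\E[F(x)F(x')]\;\le\;\Lambda\,\bar\Phi\big(2br/|x+x'|\big)/\bar\Phi(b)
  \;\le\;\Lambda_* .
\]
Call $x,x'$ {\em close} if $|x-x'|^2<sd/200$. If they are not close, then
$|x+x'|^2\le4r^2(1-s/3200)$, because $r^2\le4d$. Since $\bar\Phi(z)e^{z^2/2}$
decreases, the bound then improves to $\Lambda_*e^{-b^2s/6400}$. We have
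$b^2s\ge(\ln d)/(24Ac)$, so this is at most $1/d$ for small $c$.

{\em Two posterior draws are rarely close.} Independently of $K$, let $X\sim\nu$ and
$Y=X+\sigma Z$, and let $X'$ be a conditionally independent copy of $X$ given $Y$.
Given $(X,Y)$, the density of $X'$ is at most
$(2\pi s)^{-d/2}/\big(v\,(\nu*\gamma_s)(Y)\big)$. The points close to $X$ have
volume at most $(2\pi es/200)^{d/2}$. Also $|Y|\le4r$ except with probability
$e^{-d/2}$. Integrating over $Y$,
\[
  \Prob[X,X'\text{ close}]\le e^{-d/2}+(e/200)^{d/2}\,\frac{|B(4r)|}v
  \le e^{-d/2}+2^{-d}e^{\Lambda_*}.
\]

{\em Choosing a body.} Let
\[
  \Delta:=\|(F\nu)*\gamma_s-\nu*\gamma_s\|_1=\E_Y\big|\E_X[F(X)|Y]-1\big| .
\]
Jensen's inequality and the last two steps give, for large $d$,
\[
  \E\Delta^2\le\E[F(X)F(X')]-1
  \le e^{1/d}-1+e^{\Lambda_*}\Prob[X,X'\text{ close}]\le3/d .
\]
By Markov's inequality and \eqref{radial}, some realization has both
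$\Delta\le3/\sqrt d$ and $\int(r-|x|)F\dd\nu\le12/\sqrt d$. For this realization,
$\big||K|/v-1\big|\le\Delta$, and therefore $\TV(p^K_s,\nu*\gamma_s)\le\Delta$. All
three claims follow.
\end{proof}

\paradot{Proof of the upper bound in (iii)}
Start from \eqref{mix}. We have $w_j\ge1/d$ and $(r_j/r_1)^d\le e^{4A\sqrt d}$. So
Lemma~\ref{cuts} applies with $r=r_j$ and $v=w_j|B(r_1)|$. It gives bodies $K_j$
with $|K_j|/\sum_i|K_i|=(1+o(1))w_j$.

The bodies $K_i$ with $i<j$ lie in $B(r_j-\kappa/R)$. By the last claim of the
lemma and Markov's inequality, they cover at most a fraction $CR/\sqrt d=o(1)$ of
$K_j$. Hence, for $\Theta=\bigcup_jK_j$, we have
$\TV(U_\Theta,\sum_jw_jU_{K_j})=o(1)$. The loss of $\Theta$ is at most
$4\kappa+o(1)$. This completes the proof of Theorem~\ref{main}. \qed

\paradot{Example}
The jump is caused by convexity. Round the norm of a Gaussian vector to a grid of
mesh $\kappa\sigma$ in $[\sqrt d-A,\sqrt d+A]$. Replace each sphere by a very thin
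annulus, with volume proportional to its weight. By \eqref{couple}, this union of
$O(\sqrt\tau)$ annuli has loss at most $\eps$, whatever the horizon. \eoe

\section{Large Samples from Regular Models}\label{large}

We now return to a general model and a proper prior. Definition~\ref{def} applies
to hypotheses whose pieces have positive prior mass. The following are the
conditions of the Bernstein--von Mises theorem in \cite[Thm.~10.1]{vdV98}.

\begin{assumption}\label{ass}
The parameter set is open in $\Rd$, and $D$ is drawn i.i.d.\ from
$p(\cdot|\theta_0)$. The model is differentiable in quadratic mean at $\theta_0$,
with non-singular Fisher information. For each $\delta>0$ there are uniformly
consistent tests of $\theta_0$ against $\{|\theta-\theta_0|\ge\delta\}$. The prior
has a density that is continuous and positive at $\theta_0$.
\end{assumption}

\begin{theorem}[PHI in regular models]\label{regular}
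Under Assumption~\ref{ass}, fix $d$ and $L$, and let $n\to\infty$ with
$m/n\to\tau\in[2,\infty)$. For each of the three kinds of hypotheses, the infimum
of the loss over those with at most $L$ pieces converges in probability to the
corresponding infimum in the Gaussian model. Consequently, for $d\ge d_0(\eps)$,
the bounds of Theorem~\ref{main} hold with probability tending to one, with
constants that depend only on $\eps$.
\end{theorem}

\begin{proof}
Linear maps preserve convexity, so we may take the Fisher information to be $I$.
Use the local parameter $z=\sqrt n(\theta-\theta_0)$. Let $P_z$ be the law of $\vx$,
and $P_\mu=\int P_z\,\mu(\mathrm dz)$. We need three facts.

First, by \cite[Thm.~10.1]{vdV98}, the posterior of $z$ is within $o_P(1)$ in total
variation of $\mathcal N(z_n,I)$, where $z_n=O_P(1)$.

Second, for fixed $M$, uniformly over probability measures $\mu,\mu'$ on $B(M)$,
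\begin{equation}\label{lan}
  \TV(P_\mu,P_{\mu'})-\TV(\mu*\gamma_s,\mu'*\gamma_s)\to0 .
\end{equation}
Indeed, local asymptotic normality holds along convergent sequences of local
parameters \cite[Thm.~7.2]{vdV98}. By contiguity, the likelihood ratios to $P_0$
are uniformly integrable and the singular parts vanish in the limit. Hence
$\TV(P_{y_n},P_y)\to0$ whenever $y_n\to y$. By compactness we may replace $B(M)$ by
a finite net, at arbitrarily small cost. On a finite net the likelihood ratios
converge jointly in law to the Gaussian ones. This gives \eqref{lan} for fixed
weights, and uniformly because both terms are Lipschitz in the weights.

Choose $M_n\to\infty$ so slowly that \eqref{lan} holds on $B(M_n)$ and
$M_n/\sqrt n\to0$. On $B(M_n)$ the prior density is then constant up to a factor
$1+o(1)$.

Third, by \cite[Lem.~10.3]{vdV98} there are tests $\phi_n$ with $P_0\phi_n\to0$ and
$\sup_{|z|\ge M_n}P_z(1-\phi_n)\to0$. By contiguity and the first fact, the mean of
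$\phi_n$ under $p(\vx|D)$ is $o_P(1)$. So $\int\min\{P_\mu,p(\cdot|D)\}=o_P(1)$,
uniformly over $\mu$ supported outside $B(M_n)$.

Now shift a fixed hypothesis of the Gaussian model by $z_n$. With probability
tending to one it lies in $B(M_n)$. By the first two facts, its loss converges to
its Gaussian loss.

Conversely, take any hypothesis with at most $L$ pieces, and split the distribution
it assigns to $z$ into the parts inside and outside $B(M_n)$. By the third fact, the
outer part contributes $o_P(1)$ to the overlap with Bayes. If the inner part is
non-zero, normalizing it can only increase its contribution. It is then within
$o(1)$ in total variation of a flat-prior hypothesis of the same kind, whose pieces
are the sets $K_i\cap B(M_n)$ of positive volume. By the first two facts, the loss
is at least the Gaussian infimum minus $o_P(1)$, uniformly in the hypothesis.

For the last statement, apply Theorem~\ref{main} with the tolerances $\eps/2$ and
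$(1+\eps)/2$.
\end{proof}

\section{Discussion}\label{disc}

\paradot{Summary}
We counted the convex pieces a hypothesis needs in order to stand in for a
high-dimensional Gaussian posterior over $m\ge2n$ future observations. The count is
exact up to logarithmic factors. For mixtures and disjoint unions this holds at all
such horizons. For general unions it holds outside a logarithmic window around
$m=n\sqrt d$, across which they switch from the first behavior to the second.

\paradot{Outlook}
We have not located the jump within the window
$\sqrt d/\ln d\lesssim\tau\lesssim\sqrt d\ln d$, and we do not know whether the
logarithms in the lower bounds can be removed. Our measure counts pieces and not
bits: the cut balls are built from up to $e^{O(\sqrt d)}$ half-spaces, and the discs
can be exponentially thin. The count for pieces with short descriptions remains to
be found. Theorem~\ref{regular} keeps $d$ and $\tau$ fixed, so non-Gaussian models
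in which they grow with $n$ need separate estimates.

\paradot{Conclusion}
In the models studied here, a statement of the form $\theta\in\Theta$ can carry
nearly all the predictive content of the data, even for horizons far beyond the
sample size. Polynomially many convex pieces in $m/n$ suffice where exponentially
many points in $d$ would be needed. Letting the pieces overlap saves a square root,
but only up to about $n\sqrt d$ predictions.

\begin{thebibliography}{MWY24}\small

\bibitem[Bal93]{Bal93}
K.~Ball. The reverse isoperimetric problem for Gaussian measure.
{\em Discrete \& Computational Geometry}, 10:411--420, 1993.

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and
with an application to the diffusion equation.
{\em Journal of Functional Analysis}, 22:366--389, 1976.

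\bibitem[BM11]{BM11}
S.~Bobkov and M.~Madiman. Concentration of the information in data with log-concave
distributions. {\em Annals of Probability}, 39:1528--1543, 2011.

\bibitem[CCK17]{CCK17}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Detailed proof of Nazarov's
inequality. arXiv:1711.10696, 2017.

\bibitem[DNS23]{DNS23}
A.~De, S.~Nadimpalli, and R.~A. Servedio. Gaussian approximation of convex sets by
intersections of halfspaces. arXiv:2311.08575, 2023.

\bibitem[FMW16]{FMW16}
M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of information content
for log-concave densities. In {\em High Dimensional Probability VII}, pages 45--60.
Birkh\"auser, 2016.

\bibitem[Gei93]{Gei93}
S.~Geisser. {\em Predictive Inference}. Chapman \& Hall, 1993.

\bibitem[Hut08]{Hut08}
M.~Hutter. Predictive hypothesis identification. arXiv:0809.1270, 2008.

\bibitem[Kla07]{Kla07}
B.~Klartag. A central limit theorem for convex sets.
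{\em Inventiones Mathematicae}, 168:91--131, 2007.

\bibitem[Kla09]{Kla09}
B.~Klartag. A Berry--Esseen type inequality for convex bodies with an unconditional
basis. {\em Probability Theory and Related Fields}, 145:1--33, 2009.

\bibitem[KP21]{KP21}
B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution.
arXiv:2107.09496, 2021.

\bibitem[LMN20]{LMN20}
M.~Lotz, M.~B. McCoy, I.~Nourdin, G.~Peccati, and J.~A. Tropp. Concentration of the
intrinsic volumes of a convex body. In {\em Geometric Aspects of Functional
Analysis}, Lecture Notes in Mathematics 2266. Springer, 2020.

\bibitem[LV07]{LV07}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling
algorithms. {\em Random Structures \& Algorithms}, 30:307--358, 2007.

\bibitem[MWY24]{MWY24}
Y.~Ma, Y.~Wu, and P.~Yang. On the best approximation by finite Gaussian mixtures.
arXiv:2404.08913, 2024.

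\bibitem[Naz03]{Naz03}
F.~Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect
to a Gaussian measure. In {\em Geometric Aspects of Functional Analysis}, Lecture
Notes in Mathematics 1807, pages 169--187. Springer, 2003.

\bibitem[PZ26]{PZ26}
N.~G. Polson and D.~Zantedeschi. Martingale posterior predictive coherence:
Hausdorff moment hierarchy. arXiv:2603.00661, 2026.

\bibitem[Rei77]{Rei77}
R.~C. Reilly. Applications of the Hessian operator in a Riemannian manifold.
{\em Indiana University Mathematics Journal}, 26:459--472, 1977.

\bibitem[vdV98]{vdV98}
A.~W. van der Vaart. {\em Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Vil00]{Vil00}
C.~Villani. A short proof of the ``concavity of entropy power''.
{\em IEEE Transactions on Information Theory}, 46:1695--1696, 2000.

\bibitem[Wyn75]{Wyn75}
A.~D. Wyner. The common information of two dependent random variables.
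{\em IEEE Transactions on Information Theory}, 21:163--179, 1975.

\end{thebibliography}
\end{document}
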